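\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb R}}
\def\A{{\mathcal A}}
\def\T{{\mathcal T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\tn}{tn}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Hess}{Hess}

\title{Timelike loops of least total acceleration\\
on the Heisenberg group and in the G\"odel universe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider timelike curves that return to their initial event, with free initial and
final velocities, in a family of homogeneous spacetimes containing the Heisenberg group
with timelike centre and the G\"odel universe. We prove that the total acceleration
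attains its minimum when impulses are allowed. Every minimizer consists of a geodesic
arc, a radial impulse, a circular arc, an equal impulse, and the mirror image of the
first arc. Its two parameters satisfy two explicit equations. For the G\"odel universe
it follows that the best curve of the family proposed by Nat\'ario is the best of all
timelike loops. Thus the infimum in Malament's problem is the minimum over that family,
which Nat\'ario evaluated numerically as $24.9927$.
\end{abstract}

\section{Introduction}

The basic variational problem of Lorentzian geometry is to join two events by a longest
causal curve \cite{BEE}. It loses its meaning when closed timelike curves pass through
every point. This happens in the first of the three problems on the Heisenberg group
studied by Galyaev and Sachkov \cite{GS}, see also \cite{S}. There the metric is
\begin{equation}\label{heis}
-\Big(dt+\frac{x_2\,dx_1-x_1\,dx_2}{2}\Big)^2+dx_1^2+dx_2^2 ,
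\end{equation}
the control system is globally controllable, and the distance is identically infinite.
The G\"odel universe \cite{G} has the same properties. In both spaces a timelike curve
cannot close up without accelerating, and it is natural to ask how much acceleration
is needed.

We use the following definitions. A \emph{timelike loop} is a future directed, piecewise
$C^2$ timelike curve whose endpoints coincide. Its initial and final velocities need not
agree. Let $\tau$ be the proper time and $U$ the unit velocity. The \emph{total
acceleration} of the loop is
$$
\A=\int|\nabla^g_UU|\,d\tau+\sum_i\theta_i ,
$$
where the $\theta_i$ are the hyperbolic angles at the interior corners, called
\emph{impulses}. A rocket that follows the loop must reduce its mass by a factor of at
least $e^{\A}$ \cite{HN}.

The problem of finding $\inf\A$ in the G\"odel universe is due to Malament
\cite{M84,M85}. He proved that $\A\ge\ln(2+\sqrt5)\approx1.44$ and conjectured that the
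infimum is $2\pi\sqrt{9+6\sqrt3}\approx27.67$, the value for the best circle. Manchak
\cite{Man} found cheaper loops. Nat\'ario \cite{N} considered loops formed by a circular
arc, two impulses and two geodesic arcs, and minimized $\A$ numerically within this
family. He obtained $\A\approx24.9927$, gave numerical evidence that the resulting curve
satisfies the necessary conditions of \cite{HN}, and left open whether it is a global,
or even a local, minimum.

In this paper we prove that a global minimum exists and that every minimizer belongs to
Nat\'ario's family (Theorems \ref{t1}, \ref{t2} and Corollary \ref{c2}). The proof covers
the following G\"odel-type metrics \cite{RT}. Let $0\le\mu<1$, and let $S$ be the
complete simply connected oriented surface of curvature $-\mu$. Let $\alpha$ be a 1-form
on $S$ whose differential is the area form, and put
\begin{equation}\label{metric}
M=S\times\R,\qquad g=-(dt+\alpha)^2+\ip{\cdot}{\cdot}_S .
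\end{equation}
For $\mu=0$ this is the metric \eqref{heis}. For $\mu=1/2$ the product of $M$ and a
spacelike line is, up to scale, the G\"odel universe.

We apply the Pontryagin maximum principle. Its form for rocket problems, the adjoint
equation on geodesic arcs and the extremal circles appear in \cite{HN,N}. The idea of
bounding acceleration by Killing momenta comes from \cite{CGL,M85}. The new steps are a
first integral which makes all thrust radial with respect to one point of $S$, and the
global arguments which exclude all other extremals.

\section{The problem of least total acceleration}

\subsection{Problem statement}

Put $\delta=1-\mu$, $m=\sqrt\mu$, $\sn r=\sinh(mr)/m$, $\cs r=\cosh(mr)$ and
$\tn r=\sn r/\cs r$, with $\sn r=r$ for $m=0$. Let $\nabla$ be the connection of $S$ and
$J$ the rotation by $\pi/2$. In polar coordinates $(r,\varphi)$ about a point $O$, the
area form has the primitive
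$$
\alpha_O=\Big(\int_0^r\sn\Big)d\varphi,\qquad |\alpha_O|=\tn(r/2)\le r/2 .
$$

Parametrize a future directed timelike curve $(\zeta,t)$ by $\sigma$, where
$d\sigma=dt+\alpha$. Then $V=d\zeta/d\sigma$ satisfies $|V|<1$, and
$d\sigma/d\tau=E:=(1-|V|^2)^{-1/2}$. Identifying $TS$ with $\ker(dt+\alpha)$, we have
$$
U=E(\partial_t+V),\qquad
\nabla^g_UU=\frac{dE}{d\tau}\,\partial_t+\nabla_\tau(EV)-E^2JV .
$$
Hence $|\nabla^g_UU|\,d\tau=\|\nabla_\sigma V-JV\|_V\,d\sigma$, where
$$
\|a\|_V^2=E^2|a|^2+E^4\ip aV^2
$$
is the hyperbolic metric of the Klein model in the disc $|V|<1$. We arrive at the
following problem, with bounded measurable controls $u\ge0$ and $a\in T_\zeta S$:
\begin{align}
&\zeta'=uV,\qquad t'=u\,(1-\alpha(V)),\qquad \nabla_sV=uJV+a,\label{p1}\\
&\zeta(s_1)=\zeta(0),\qquad \Delta t:=t(s_1)-t(0)\le0,\qquad
  \Sigma:=\int_0^{s_1}u\,ds>0,\label{p2}\\
&\A=\int_0^{s_1}\|a\|_V\,ds\to\min.\label{p3}
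\end{align}
Here $d\sigma=u\,ds$, and $s_1$, $\zeta(0)$, $V(0)$, $V(s_1)$ are free. We call $\Sigma$
the duration. An impulse is an interval on which $u=0$ and $V$ runs along a chord of the
disc. So every timelike loop is an admissible trajectory with the same cost. We have
allowed $\Delta t<0$, but optimal trajectories will turn out to have $\Delta t=0$.

For a trajectory with closed projection $\zeta$ we have
\begin{equation}\label{dt}
\Delta t=\Sigma-\oint_\zeta\alpha ,
\end{equation}
and this does not depend on the choice of $\alpha$. A \emph{free arc} is an interval on
which $a=0$. It is a geodesic of $M$. Its projection runs counterclockwise, with
constant speed $|V|$, along a circle whose radius $r$ is given by $\tn r=|V|$.

\begin{lemma}\label{l1}
\textup{(a)} If the projections of at most two free arcs form a closed curve, and their
total duration is positive, then their total $\Delta t$ is positive.

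\textup{(b)} If $\zeta(s')=\zeta(s'')$ on a trajectory of \eqref{p1}, $s'<s''$, then the
hyperbolic distance from $V(s')$ to $V(s'')$ is at most $\int_{s'}^{s''}\|a\|_V\,ds$.
\end{lemma}

\begin{proof}
(a) Let $O$ be a common endpoint of the projections. On a circle of radius $r$ through
$O$ we have $|\alpha_O|\le\tn r<1$. Now use \eqref{dt} with $\alpha=\alpha_O$.

(b) Let $\ell$ be the geodesic of $S$ through $\zeta(s')$ in the direction of
$V(s'')-V(s')$. In Fermi coordinates $(l,z)$ along $\ell$, after adding a function on
$S$ to $t$,
$$
g=-(dt-\sn z\,dl)^2+\cs^2z\,dl^2+dz^2 .
$$
The Killing field $K=\partial_l$ satisfies $g(K,K)=1-\delta\sn^2z\le1$. The function
$F=\arsinh g(K,U)$ is constant along geodesics. On each unit hyperboloid the gradient of
$U\mapsto g(K,U)$ has squared length $g(K,K)+g(K,U)^2$, so $F$ is 1-Lipschitz in $V$.
Hence $|F'|\le\|a\|_V$.

Over a point of $\ell$, the function $F$ is the signed distance from $V$ to the diameter
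of the disc orthogonal to $\ell$. The chord through $V(s')$ and $V(s'')$ is
perpendicular to this diameter. So their distance is $|F(s'')-F(s')|$.
\end{proof}

We now state the maximum principle. Let $Z_X$ be the lift of $X\in TS$ to the state
space along which $V$ is parallel and $dt+\alpha=0$. Let $Y$ be the vertical field $JV$.
The vector field multiplied by $u$ in \eqref{p1} is $Z_V+Y+\partial_t$. We describe a
covector $p$ by its vertical part $P\in T_\zeta S$ and by $\xi\in T_\zeta S$,
$\Lambda\in\R$, where
$$
p(Z_X)=\ip{J\xi}{X},\qquad p(\partial_t)=-\Lambda .
$$
Put $\omega=-p(Y)=-\ip P{JV}$. The Pontryagin function is
$$
uH_0+\ip Pa-\nu\|a\|_V,\qquad H_0=\ip{J\xi}{V}-\omega-\Lambda .
$$
Let $H_1$ be the norm of $P$ dual to $\|\cdot\|_V$, so that
$H_1^2=(|P|^2-\ip PV^2)/E^2$.

Consider an optimal trajectory. Put $b=\|a\|_V$ and choose the parameter so that
$u+b=1$. The condition $\Sigma>0$ is open and produces no multiplier. By the maximum
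principle (\cite[Ch.~12]{AS}, \cite[Ch.~22]{C}) there are $\nu\in\{0,1\}$ and a Lipschitz
curve $p(s)$, with $(p,\nu)\ne0$, which satisfy:
\begin{enumerate}
\item the Hamiltonian system of the Pontryagin function;
\item the maximality condition: $H_0\le0$ and $H_1\le\nu$ everywhere, while $uH_0=0$ and
$\ip Pa=\nu b$ almost everywhere;
\item the transversality conditions: $P(0)=P(s_1)=0$, $\Lambda\ge0$ and
$\Lambda\,\Delta t=0$.
\end{enumerate}
The multiplier $\Lambda$ is constant, since the system does not depend on $t$.

\subsection{Abnormal case of the Pontryagin maximum principle}

Let $\nu=0$. Then $P\equiv0$ and $\omega\equiv0$, and the adjoint equation for $P$
reduces to $uJ\xi=0$. At almost every point where $u>0$ we get $\xi=0$ and
$\Lambda=-H_0=0$, that is, $p=0$. Since $\Sigma>0$, such points exist. So this case does
not occur.

\subsection{Normal case of the Pontryagin maximum principle}

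Let $\nu=1$. For a fixed control, written in an orthonormal frame of $\|\cdot\|_V$, the
function $bH_1-\ip Pa$ is nonnegative and vanishes at $p(s)$. So its differential
vanishes there, and
$$
p'=u\vec H_0+b\vec H_1,\qquad H_1=1\ \text{ almost everywhere on }\{b>0\}.
$$
The flows of $Y$ and $Z_X$ act on the discs by hyperbolic isometries. Therefore
$\vec H_1$ preserves $\omega$ and $\xi$, and it moves $V$ along a chord with unit
hyperbolic speed. For a vector field $X$ on $S$ we have
$$
[Z_V,Y]=-Z_{JV},\qquad [Y,Z_X]=0,\qquad
[Z_V,Z_X]=Z_{\nabla_VX}-\ip{JV}{X}(\mu Y+\partial_t).
$$
These relations give
\begin{equation}\label{adj}
\omega'=\ip\xi{\zeta'},\qquad \nabla_s\xi=(\Lambda+\mu\omega)\,\zeta' .
\end{equation}

There is a function $W$ on $S$ with
\begin{equation}\label{hess}
\Hess W=(\Lambda+\mu W)\ip\cdot\cdot
\end{equation}
and with any prescribed value and gradient at $\zeta(0)$. For $\mu=0$ it is a quadratic
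polynomial. For $\mu>0$ the function $\Lambda+\mu W$ is linear in the hyperboloid model.
By \eqref{adj} we can choose $W$ so that $\omega=W(\zeta)$ and $\xi=\nabla W(\zeta)$
along the whole trajectory. Note that $\omega(0)=\omega(s_1)=0$.

\begin{lemma}\label{l2}
Along an optimal trajectory $H_0\equiv0$, that is,
\begin{equation}\label{int}
\ip{J\xi}{V}=\omega+\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Near $s=0$ and $s=s_1$ we have $H_1<1$, so $u=1$ and $H_0=0$. On a maximal interval
where $H_0<0$ we have $u=0$. There $\xi$ and $\omega$ are constant and $V$ moves
monotonically along a chord. But $H_0$ is affine in $V$ and vanishes at both ends of the
interval, a contradiction.
\end{proof}

Where $\xi\ne0$, put
$$
y=\frac{\ip{J\xi}V}{|\xi|}=\frac{\omega+\Lambda}{|\xi|},\qquad |y|\le|V|<1 .
$$

\begin{lemma}\label{l3}
For an optimal trajectory, $\Lambda>0$ and $\Delta t=0$. There is a point $O\in S$ such
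that, in polar coordinates about $O$,
\begin{equation}\label{W}
W=W(O)+B\int_0^r\sn,\qquad B=\Lambda+\mu W(O)>0,\qquad W(O)<-\Lambda .
\end{equation}
The curve $\zeta$ avoids $O$, and its winding number $n$ about $O$ is positive.
\end{lemma}

\begin{proof}
If $W$ is constant, then $\omega=0$, $\xi=0$, and $\Lambda=0$ by \eqref{int}. So
$p(0)=0$, hence $p\equiv0$ and $b=0$. This contradicts Lemma \ref{l1}(a). Thus $W$ is not
constant. If it has a critical point $O$, then integration of \eqref{hess} along the
geodesics from $O$ gives the first formula in \eqref{W}, with $B=\Lambda+\mu W(O)\ne0$.
In particular there is no other critical point.

Where $\nabla W\neq0$, consider the form
$$
\tilde\alpha=(W+\Lambda)\,\frac{\ip{J\nabla W}{\cdot}}{|\nabla W|^2}.
$$
By \eqref{hess} the field $\nabla W/|\nabla W|^2$ is divergence free, so $d\tilde\alpha$
is the area form. By \eqref{int}, $\tilde\alpha(V)=y^2<1$. If $\tilde\alpha$ extended
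smoothly to all of $S$, then \eqref{dt} would give $\Delta t>0$. Hence $O$ exists, and
$$
\tilde\alpha=\alpha_O+c\,d\varphi,\qquad c=\frac{W(O)+\Lambda}{B}\ne0 .
$$
By \eqref{int} the curve avoids $O$. Now
$$
\Sigma\le\oint\alpha_O=\oint\tilde\alpha-2\pi nc<\Sigma-2\pi nc ,
$$
so $nc<0$. If $c>0$, then $\tilde\alpha(V)\ge0$ gives $d\varphi(V)\ge0$ and $n\ge0$,
which is impossible. So $c<0$ and $n>0$.

From $B=\Lambda+\mu(cB-\Lambda)$ we get $\delta\Lambda=(1-\mu c)B$. Since $\Lambda\ge0$
and $B\ne0$, both $\Lambda$ and $B$ are positive. Hence $W(O)+\Lambda=cB<0$, and
$\Delta t=0$ by transversality.
\end{proof}

By \eqref{W} we have $|\xi|=B\sn r$ and $\Lambda+\mu\omega=B\cs r$. With
$\alpha=\alpha_O$, equality \eqref{int} gives
\begin{equation}\label{phit}
\frac{d\varphi}{d\sigma}=\frac{B(\omega+\Lambda)}{|\xi|^2},\qquad
\frac{dt}{d\sigma}=1-y\tn\frac r2=\frac{B-\delta\omega}{B+\Lambda+\mu\omega}.
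\end{equation}

\begin{lemma}\label{l4}
The projection of an optimal trajectory, parametrized by $\sigma$, is a Jordan curve.
Moreover, $n=1$, and $\omega\ge-\Lambda$ along the trajectory.
\end{lemma}

\begin{proof}
Suppose that $\zeta(s')=\zeta(s'')$ and $0<\sigma(s'')-\sigma(s')<\Sigma$.

If $t(s'')>t(s')$, replace the piece $[s',s'']$ by the impulse from $V(s')$ to $V(s'')$
and translate the remainder in $t$. By Lemma \ref{l1}(b) the cost does not increase. We
obtain an optimal trajectory with $\Delta t<0$, contrary to Lemma \ref{l3}.

If $t(s'')\le t(s')$, the piece $[s',s'']$ is itself admissible. So it is optimal,
$a=0$ outside it, and $t(s'')=t(s')$ by Lemma \ref{l3}. The remaining free arcs have
total $\Delta t=0$, and their projections form a closed curve. This contradicts Lemma
\ref{l1}(a).

Thus $\zeta$ is a Jordan curve, and $n=1$. Let $\zeta_*$ be a point of the curve nearest
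to $O$, and suppose that $W(\zeta_*)<-\Lambda$. By \eqref{phit}, near $\zeta_*$ the curve
is a graph $r=r(\varphi)$ traversed clockwise. The open segment from $O$ to $\zeta_*$
does not meet the curve, so the winding number is $1$ on the right side of this graph.
Then it is $2$ on the left side, which is impossible for a Jordan curve.
\end{proof}

By \eqref{hess}, the function $|\nabla W|^2-(W+\Lambda)^2+\delta W^2$ is constant on $S$.
Evaluating it on the circle $W=-\Lambda$, we see that it equals $N^2$ for some
$N>\sqrt\delta\,\Lambda$. Define
$$
D(\omega)=\sqrt{N^2-\delta\omega^2},\qquad G(\omega)=\frac{\omega+\Lambda}{D(\omega)},
\qquad -\Lambda\le\omega<N/\sqrt\delta .
$$
On the trajectory $D=|\xi|\sqrt{1-y^2}>0$ and $G=y/\sqrt{1-y^2}\ge0$. We have
\begin{equation}\label{Gp}
G'(\omega)=\frac{N^2+\delta\Lambda\omega}{D^3}=\frac{D+\delta\omega G}{D^2}>0,
\qquad\text{and}\qquad G''(\omega)>0\ \text{ for }\omega\ge0 .
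\end{equation}
Introduce the variables
$$
\eta=\frac{\ip PV}{E},\qquad h=\frac{E\ip\xi V}{D(\omega)},\qquad R=E|V| .
$$
They satisfy
\begin{equation}\label{circ}
\omega^2+\eta^2=R^2H_1^2,\qquad G^2+h^2=R^2 .
\end{equation}
Along $\vec H_0$ we have $\nabla_\sigma V=JV$ and $\nabla_\sigma P=JP-J\xi$, and $R$ is
constant. Let a dot denote the derivative along $\vec H_0$ with respect to proper time.
From \eqref{adj} and \eqref{int},
\begin{equation}\label{free}
\dot\omega=Dh,\qquad \ddot\omega=-(1+\delta R^2)\,\omega-\Lambda,\qquad
\dot\eta=-DG,\qquad \dot h=-G'DG .
\end{equation}
The last equation follows from $D\dot h=\ddot\omega+\delta\omega h^2$, \eqref{Gp} and
\eqref{circ}.

\begin{lemma}\label{l5}
There is a number $w>0$ with $G(w)=w$ and $G'(w)=1$. An optimal trajectory consists of a
free arc, an impulse, a uniform counterclockwise motion of positive duration along the
circle $W=w$, an impulse, and a free arc. Each impulse changes $V$ by a nonnegative
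multiple of the outer normal to this circle. On both free arcs $\omega>0$, except at
$s=0$ and $s=s_1$.
\end{lemma}

\begin{proof}
Let $\T$ be the support of the measure $b\,ds$. It is a compact subset of $(0,s_1)$, and
it is nonempty by Lemma \ref{l1}(a). The components of its complement are free arcs.

1) \emph{The thrust is radial.} Differentiating $H_0\equiv0$ gives
$b\,\ip{J\xi}{\partial H_1/\partial P}=0$. By continuity, everywhere on $\T$ we have
$H_1=1$, and the direction $\partial H_1/\partial P$ of thrust is parallel to $\xi$. Let
$$
F=\arsinh\big(E\ip V\xi/|\xi|\big)
$$
be the signed distance from $V$ to the diameter orthogonal to $\xi$. Its gradient lines
are the chords parallel to $\xi$. Hence $P=\varepsilon\,\partial F/\partial V$ on $\T$,
where $\varepsilon=\pm1$. Pair this equality with $JV$ and with $V$, and use
$\cosh F=E\sqrt{1-y^2}$. We get
\begin{equation}\label{touch}
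(\omega,\eta)=\varepsilon\,(G(\omega),h)\quad\text{on }\T .
\end{equation}
In particular $\omega^2(N^2-\delta\omega^2)=(\omega+\Lambda)^2$ on $\T$. So $\omega$
takes only finitely many values there, none of them zero, and $R>0$ on $\T$.

2) \emph{Free arcs meet $\T$ on one circle.} On a free arc put $Q=(\omega^2+\eta^2)/2$.
Then $Q\le R^2/2$ and $\dot Q=D(\omega h-\eta G)$. At an endpoint that lies in $\T$,
equations \eqref{circ}--\eqref{touch} give
$$
Q=R^2/2,\qquad \dot Q=0,\qquad \ddot Q=D^2R^2\,(1-\varepsilon G').
$$
Hence $\varepsilon G'\ge1$. By \eqref{Gp}, $\varepsilon=1$, $G(\omega)=\omega>0$ and
$G'(\omega)\ge1$. Since $G$ is strictly convex for $\omega\ge0$, there is only one such
value $\omega=w$, and $G'>1$ for $\omega>w$.

3) \emph{The set $\T$ is an interval.} Every component of its complement has an endpoint
in $\T$, so $R>0$ on it. At a critical point of $\omega$ on such a component we have
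$h=0$, $G=R$ and $\ddot\omega=-G'D^2R<0$. Here we used $G\ge0$, that is, Lemma
\ref{l4}. So $\omega$ has no interior local minimum on a free arc.

Suppose that a free arc has both endpoints in $\T$. Then $\omega>w$ inside it, and
\begin{equation}\label{mono}
\dot\eta-\dot h=(G'-1)DG
\end{equation}
is positive there. But $\eta=h$ at both endpoints, a contradiction. So $\T$ is an
interval. By 1), $\omega\equiv w$ and $\varepsilon\equiv1$ on it. The two remaining free
arcs join the levels $0$ and $w$ and have no interior minimum of $\omega$. This proves
the last assertion of the lemma.

4) \emph{Motion on $\T$.} On $\T$ the component $y$ is a positive constant, and
$u\ip\xi V=\omega'=0$. So wherever $F\ne0$ we have $u=0$ and $F'=1$. Therefore $\T$
consists of an impulse with $F<0$, an interval with $F=0$, and an impulse with $F>0$, in
this order, where some parts may be absent. By Lemma \ref{l1}(a) the middle part has
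positive duration. It is a uniform counterclockwise motion along the circle $W=w$.

Finally, $\eta-h\equiv0$ on $\T$. The flow of $\vec H_1$ preserves the relation
$P=\partial F/\partial V$, and with it $y$ and the equality $\eta=h$. So \eqref{mono}
gives $u\,(G'(w)-1)=0$ almost everywhere on $\T$. Hence $G'(w)=1$.
\end{proof}

Put $\lambda=\Lambda/w>0$. The equality $G(w)=w$ means that $D(w)=1+\lambda$. Then
$G'(w)=1$ and \eqref{Gp} give
\begin{equation}\label{par}
\delta w^2=\lambda(1+\lambda),\qquad \Lambda=\lambda w,\qquad
N^2=(1+\lambda)(1+2\lambda).
\end{equation}
The last free arc starts with $\omega=w$ and $\eta=h=wk$ for some $k\ge0$, so that
$R^2=w^2(1+k^2)$. By \eqref{free}, the function $x=\omega/w$ on this arc solves
\begin{equation}\label{x}
\ddot x=-\big(1+\lambda(1+\lambda)(1+k^2)\big)x-\lambda,\qquad
x(0)=1,\quad \dot x(0)=(1+\lambda)k .
\end{equation}
The arc ends at the first positive zero $\tau_1$ of $x$. The condition $\eta(s_1)=0$
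reads
\begin{equation}\label{A}
\int_0^{\tau_1}(x+\lambda)\,d\tau=k .
\end{equation}
Equations \eqref{free} are invariant under $(\tau,\eta,h)\mapsto(-\tau,-\eta,-h)$. So the
first free arc, traversed backwards, also satisfies \eqref{x} and \eqref{A} for some
$k\ge0$. The next lemma shows that the two values of $k$ agree.

\begin{lemma}\label{l6}
For every $\lambda>0$, equation \eqref{A} has exactly one solution $k=k(\lambda)$ in
$[0,\infty)$, and $k(\lambda)>0$.
\end{lemma}

\begin{proof}
Define $w$, $\Lambda$, $N$ by \eqref{par}, and use $R=w\sqrt{1+k^2}\ge w$ as the unknown.
Put $\omega=wx$ and $h=\dot\omega/D$, and let $\eta$ solve $\dot\eta=-DG$, $\eta(0)=wk$.
Then \eqref{free} holds and $G^2+h^2=R^2$.

Let $G_0=G(0)$, and regard $q=1/G'$ as a function of $G\in[G_0,\infty)$. By \eqref{Gp} it
decreases strictly to zero, and $q(w)=1$. Write
$(G,h)=R(\cos\vartheta,\sin\vartheta)$. On $[0,\tau_1]$ the angle $\vartheta$ decreases
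from $\vartheta_1=\arccos(w/R)$ to $-\vartheta_0$, where $\vartheta_0=\arccos(G_0/R)$.
Since $d\eta=q\,dh$, we have $\eta(\tau_1)/R=I_1(R)-I_0(R)$, where
$$
I_1=\int_0^{\vartheta_1}\big(1-q(R\cos\vartheta)\big)\cos\vartheta\,d\vartheta,\qquad
I_0=\int_0^{\vartheta_0}q(R\cos\vartheta)\cos\vartheta\,d\vartheta .
$$
Equation \eqref{A} means that $I_1=I_0$. The function $I_1$ increases from $I_1(w)=0$,
because its integrand is nonnegative and increases with $R$, and so does $\vartheta_1$.
The function $I_0$ is positive and tends to $0$ as $R\to\infty$. With
$h_0=\sqrt{R^2-G_0^2}$ we have
\begin{align*}
R^2h_0\,\frac{dI_0}{dR}
&=G_0^2\,q(G_0)+\int_{G_0}^{R}\frac{h_0\,G^2q'(G)}{\sqrt{R^2-G^2}}\,dG\\
&\le G_0^2\,q(G_0)+\int_{G_0}^{w}G^2q'(G)\,dG
 =w^2-2\int_0^wG(\omega)\,d\omega<0 .
\end{align*}
The last inequality holds because $G(\omega)>\omega$ on $[0,w)$, by convexity. So $I_0$
decreases strictly, and the lemma follows.
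\end{proof}

\subsection{Existence and description of optimal trajectories}

\begin{theorem}\label{t1}
For every $\mu\in[0,1)$, problem \eqref{p1}--\eqref{p3} has an optimal trajectory.
\end{theorem}

\begin{proof}
A circle of radius $r$ traversed counterclockwise with speed $v<1$ is admissible if
$v\tn(r/2)\ge1$. Such circles exist since $m<1$. Fix $\zeta(0)$, put $t(0)=0$, and
consider the admissible trajectories whose cost does not exceed that of one such circle.
The constants below are uniform over this class.

By \eqref{dt} with $\alpha=\alpha_{\zeta(0)}$ we have $\Sigma\le\Sigma^2/4$. So
$\Sigma\ge4$.

Let $o(\zeta,V)$ be the centre of the circle described by the free arc with initial data
$(\zeta,V)$. It is a smooth function on the bundle of closed discs $|V|\le1$, and it is
equivariant under the motions of $S$. Put
$$
\tilde t=t+\int_{[o,\zeta]}\alpha ,
$$
where the integral is taken along the geodesic segment. On a free arc of radius $r$ the
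point $o$ is fixed, and the Stokes formula gives $d\tilde t/d\sigma=1-|V|\tn(r/2)$. This
is at least some $c_1>0$, because $\tn r\le1$.

Let $I=\int|a|\,ds$, so that $I\le\A/\min E\le\A$. The point $o$ travels a distance of at
most $c_2I$. Hence $\zeta$ stays in a fixed compact set. Consequently the control $a$
changes $\tilde t$ by at most $c_3I$, and the values of $\tilde t-t$ at the two ends
differ by at most $c_4I$. Thus
$$
4c_1\le c_1\Sigma\le\Delta t+(c_3+c_4)I\le(c_3+c_4)\,\A/\min E .
$$
So $\Sigma$ and $\min E$ are bounded. Since $|(\ln E)'|\le\|a\|_V$, the value $\max E$ is
bounded too.

The trajectories of our class therefore stay in a compact part of the state space. They
can be parametrized on one fixed interval with $u+\|a\|_V\le1$. The system is linear in
the controls, the control set is convex and compact, and the integrand is convex. The
condition $\Sigma>0$ can be replaced by the closed condition $\Sigma\ge4$. Filippov's
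theorem \cite[Ch.~10]{AS} gives a minimizer.
\end{proof}

Let $\lambda>0$ satisfy $\lambda^3>\mu(1+2\lambda)$. Let $k=k(\lambda)$ be given by
Lemma \ref{l6}, and let $x(\tau)$ and $\tau_1$ be given by \eqref{x}. Put
\begin{gather*}
w=\sqrt{\frac{\lambda(1+\lambda)}{\delta}},\qquad v=\frac{w}{\sqrt{1+w^2}},\qquad
\kappa=v\,\frac{\lambda+\mu}{1+\lambda},\qquad E_1=\sqrt{1+w^2(1+k^2)},\\
\beta=\sqrt{\frac{\delta\,(\lambda^3-\mu(1+2\lambda))}{\lambda}},\qquad
f_1(x)=\frac{\beta\,(x+\lambda)}{(x+\lambda)^2+\delta\,(2+\lambda^{-1}-x^2)},\\
f_2(x)=\frac{\beta-\delta x}{\beta+\lambda+\mu x},\qquad
\chi=2\pi-2E_1\int_0^{\tau_1}f_1(x)\,d\tau .
\end{gather*}
The condition on $\lambda$ is equivalent to $\kappa>m$, so $S$ contains a circle $C$ of
geodesic curvature $\kappa$. If $\chi>0$, let $\gamma_\lambda$ be the curve formed by:
\begin{enumerate}
\item a free arc of proper time $\tau_1$ that ends over $C$;
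\item an impulse of size $\arsinh(vk)$, directed along the outer normal to $C$;
\item a counterclockwise motion along $C$ with speed $v$, through the central angle
$\chi$;
\item a second impulse of the same size, directed along the outer normal to $C$;
\item a free arc of proper time $\tau_1$.
\end{enumerate}
The third piece determines the other four. Let $\mathcal L$ be the set of those $\lambda$
for which $\chi>0$ and
\begin{equation}\label{B}
\chi\,\frac{f_2(1)}{f_1(1)}+2E_1\int_0^{\tau_1}f_2(x)\,d\tau=0 .
\end{equation}
Since $x$ is a sinusoid plus a constant, all these integrals are elementary functions of
$\lambda$ and $k$.

\begin{theorem}\label{t2}
Let $0\le\mu<1$. For every $\lambda\in\mathcal L$ the curve $\gamma_\lambda$ is a timelike
loop in the spacetime \eqref{metric}, with total acceleration
\begin{equation}\label{cost}
\A(\lambda)=\chi\,\sqrt{\frac{(1+\lambda)^3}{\lambda^3-\mu(1+2\lambda)}}+2\arsinh(vk).
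\end{equation}
The set $\mathcal L$ is nonempty, and the minimum
$\A_\mu=\min_{\lambda\in\mathcal L}\A(\lambda)$ exists. Every timelike loop satisfies
$\A\ge\A_\mu$. Equality holds if and only if the loop is, up to an isometry and
reparametrization, a curve $\gamma_\lambda$ with $\lambda\in\mathcal L$ and
$\A(\lambda)=\A_\mu$.
\end{theorem}

\begin{proof}
Take any optimal trajectory; one exists by Theorem \ref{t1}. It has the five pieces of
Lemma \ref{l5}, and by Lemma \ref{l6} both free arcs have $k=k(\lambda)$. Evaluating the
identity $B^2=(\Lambda+\mu\omega)^2-\mu|\xi|^2$ at $\omega=0$ and using \eqref{par}, we
get
$$
B^2=\delta\Lambda^2-\mu N^2=w^2\,\frac{\delta\,(\lambda^3-\mu(1+2\lambda))}{\lambda}.
$$
So $\lambda^3>\mu(1+2\lambda)$ and $B=\beta w$.

On the circle $W=w$ we have $y=v$, because $G=w$. The curvature of this circle is
$(\Lambda+\mu w)/|\xi|=\kappa$. Each impulse has size $\arsinh(vk)$, because
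$\sinh F=h\sqrt{1-y^2}$. Formulas \eqref{phit} become
$$
\frac{d\varphi}{d\sigma}=f_1(\omega/w),\qquad \frac{dt}{d\sigma}=f_2(\omega/w),
$$
and $d\sigma=E_1\,d\tau$ on the free arcs. Since $n=1$, the circular arc subtends the
angle $\chi$, so $\chi>0$. The equality $\Delta t=0$ is \eqref{B}. Thus the trajectory is
$\gamma_\lambda$ with $\lambda\in\mathcal L$.

Conversely, let $\lambda\in\mathcal L$ and $\Lambda=\lambda w$. Take the solution $W$ of
\eqref{hess} that has, at one point of $C$, the value $w$ and a gradient of length
$(w+\Lambda)/v$ along the outer normal. Its level curve $W=w$ has curvature $\kappa$, so
it is $C$. Equality \eqref{int} holds on the circular piece of $\gamma_\lambda$, and it is
preserved by radial impulses and by free motion. Hence \eqref{phit} and \eqref{x} apply.
Both ends of $\gamma_\lambda$ lie over the circle $W=0$. The total change of $\varphi$ is
$2\pi$ by the definition of $\chi$, and $\Delta t=0$ by \eqref{B}. So $\gamma_\lambda$ is
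a timelike loop.

On the circular piece $\nabla_\sigma V-JV=(\kappa v-1)JV$, and this vector has norm
$w(1-\kappa v)$. The duration of the piece is $\chi/f_1(1)$. Substituting the values of
$w$, $v$, $\kappa$ and $\beta$ gives \eqref{cost}.

Every timelike loop is admissible in \eqref{p1}--\eqref{p3}, so the remaining assertions
follow.
\end{proof}

\begin{corollary}\label{c1}
For $0\le\mu<1$, the infimum of $\A$ over smooth timelike loops in \eqref{metric}, with
free end velocities, equals $\A_\mu$ and is not attained. In particular this holds for
the metric \eqref{heis} on the Heisenberg group.
\end{corollary}

\begin{proof}
Round each corner of an optimal $\gamma_\lambda$ by mollifying it in a small coordinate
neighbourhood. Up to an error whose total variation tends to zero, the coordinate
velocity then runs along the segment between the two one-sided velocities. This segment
is a geodesic of the Klein model, so the total acceleration tends to $\A_\mu$. Every
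minimizer has interior corners, since $k(\lambda)>0$.
\end{proof}

\begin{corollary}\label{c2}
The least total acceleration of a timelike loop in the four-dimensional G\"odel
universe, with free end velocities and impulses allowed, is $\A_{1/2}$. It equals the
minimum of $\A$ over the family of loops in \cite[Section~5]{N}.
\end{corollary}

\begin{proof}
Total acceleration is invariant under scaling, so we may work in $M\times\R$ with
$\mu=1/2$. There the velocity lies in a three-dimensional Klein ball, and its extra
component is constant in free motion. The projection to $M$ sends timelike loops to
timelike loops and preserves $\sigma$. On velocities it is the nearest point projection
onto a totally geodesic plane, which is 1-Lipschitz. So it does not increase $\A$, and
the first assertion follows.

The loops of \cite[Section~5]{N} consist of a circular arc, two equal outward radial
impulses, and two mirror symmetric free arcs. In our units the radius $\rho$ and the
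speed $v$ of the circular arc are subject to
$$
\tanh(m\rho)=\frac1{\sqrt2\,v}\Big(1+\sqrt{\frac{1-v^2}{1+v^2}}\,\Big),
$$
see \cite[(12)]{N}. For $\gamma_\lambda$ with $\mu=1/2$ we have $\tanh(m\rho)=m/\kappa$
and $(1-v^2)/(1+v^2)=(1+2\lambda)^{-2}$. So this relation holds, and the family contains
the minimizers of Theorem \ref{t2}.
\end{proof}

\section{Conclusion}

For the metrics \eqref{metric} with $0\le\mu<1$ we have proved that a timelike loop of
least total acceleration exists, when impulses are allowed and the end velocities are
free. We have also found the form of every such loop. The problem is thereby reduced to
the single equation \eqref{B} for $\lambda$. We have not proved that this equation has
only one root.

The following decimals are numerical evaluations, and no proof depends on them. For the
G\"odel universe, the curve computed in \cite{N} corresponds to $\lambda\approx1.366$ and
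$k\approx1.560$, and it has $\A\approx24.9927$. For the Heisenberg group, equations
\eqref{A} and \eqref{B} have the solution $\lambda\approx1.017$, $k\approx1.63$, with
$\A\approx15.43$.

\end{document}
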